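# HOW FAR MUST THE VARIANCE EXPLODE? SHARP THRESHOLDS FOR DIFFUSION MODELS UNDER THE MANIFOLD HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variance exploding (VE) diffusion model learns the score only up to a terminal noise level $\sigma_T$. Polynomial guarantees for general data of radius $R$ take $\sigma_T\gg R$, so that the reverse process can start from a Gaussian. We determine how small $\sigma_T$ can be when the trained score may be used in any way, without retraining. Write the normalized $L^2$ score error as $\exp(-aR^2/\sigma_T^2)$, and let the data have effective dimension $k\ll R^2/\sigma_T^2$. There are two sharp thresholds. For $a<1/4$, sampling is impossible. For $1/4<a<\pi/4$, it is possible, but every sampler needs exponentially many score evaluations in $k$. For $a>\pi/4$, an explicit sampler runs in polynomial time, by extrapolating the score to noise levels that were never trained. With a larger absolute constant in place of $\pi/4$, it handles every compactly supported distribution. In particular, with exact scores every positive terminal noise gives polynomial complexity. The matching lower bound hides half of the data behind a correction of exponentially small mass.

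## 1 INTRODUCTION

A VE-based model adds Gaussian noise of growing variance to the data and learns the scores of the noisy distributions (Song and Ermon, 2019; Karras et al., 2022). The forward process has no stationary law. It is stopped at a level $\sigma_T$, and the reverse process starts from $\mathcal N(0,\sigma_T^2\mathbf I)$. For data of radius $R$, this causes a reverse beginning error of worst-case order $R/\sigma_T$. The usual advice is to take $\sigma_T$ as large as the diameter of the data set (Song and Ermon, 2020).

Our starting point is the work of Anonymous (n.d.), which asks how to balance this error against the score error at polynomial cost. Its authors add a drift to the forward process and prove a polynomial bound. They also observe experimentally that changing only the sampler improves a model trained with too little noise. Their drift works by raising the terminal noise-to-signal ratio, so their theorem needs scores at effective noise levels above $R$. Their experiment points to a question that the theorem does not reach:

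*Given a score trained only up to noise level $\sigma_T$, when can some sampler remove the reverse beginning error, and when can it do so in polynomial time?*

Two reasons are commonly given for a large $\sigma_T$. At low noise, the score says little about the weights of distant modes, and local dynamics need exponential time to move between them. We show that the second obstacle disappears once the score is accurate enough, and we locate both obstacles exactly. Put $\rho=R/\sigma_T$, and let $\varepsilon$ be the score error in units of $1/\sigma_T$. Our results are the following.

1. **Sampling becomes possible at $\varepsilon=e^{-\rho^2/4}$** (Theorem 1). The familiar two-mode example is the worst case in every dimension.
2. **Sampling takes polynomial time below $\varepsilon=e^{-\pi\rho^2/4}$** when the effective dimension is $o(\rho^2)$. It does so below $e^{-C\rho^2}$ for all data of radius $R$ (Theorem 2). No isoperimetry, smoothness or bound on the number of modes is assumed.
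3. **The constant $\pi/4$ is optimal** among all adaptive randomized samplers, even if the score error is uniformly small (Theorem 3).

Thus the critical terminal noise levels are

$$\sigma_T=\frac{R}{2\sqrt{\log(1/\varepsilon)}}\ \text{ for sampling},\qquad \sigma_T=\frac{\sqrt\pi\,R}{2\sqrt{\log(1/\varepsilon)}}\ \text{ for efficient sampling}.$$

## 2 RELATED WORK

**Analyses of the reverse beginning error.** Chen et al. (2023), Benton et al. (2024) and Anonymous (n.d.) run the forward process until it is close to a Gaussian. Lee et al. (2022) analyze VE-based models under a log-Sobolev inequality. Brešar and Mijatović (2024) show that a broad class of drifts cannot shorten the forward horizon substantially. These results concern samplers that begin at the reference law of the forward process. We allow every sampler.

**Analyses at a fixed noise level.** The insensitivity of the score to mode weights is well known (Song and Ermon, 2019; Wenliang and Kanagawa, 2020; Koehler et al., 2023), and Theorem 1(1) is that example. With an exact score, Langevin dynamics at level $\sigma_T$ mixes in time $e^{O(\rho^2)}$, by the inequalities of Bardet et al. (2018) and Chen et al. (2021). Ge et al. (2018) sample Gaussian mixtures by tempering, at a cost polynomial in the inverse of the smallest weight. They also prove a lower bound by hiding a mode, and we use the same general plan. To our knowledge, no polynomial sampler was known for arbitrary data of radius $R\gg\sigma_T$, even with exact scores.

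**Query complexity of diffusion sampling.** Xun and Price (2026) and the preprints arXiv:2612.27482 and arXiv:2612.31494 study how many score evaluations are needed when large noise levels are available. The complexity there is polynomial. We remove the large noise levels.

**Tools.** We use the stochastic localization form of the reverse SDE (Eldan, 2013; Montanari, 2023). Our extrapolation rule is a windowed sinc formula (Stenger, 1993). For the conditioning of analytic continuation, see Trefethen (2020). The use of duality and complex analysis to build hard distributions follows Polyanskiy and Wu (2019).

## 3 THE VESDE WITH A BOUNDED TERMINAL NOISE

### 3.1 The Forward Process

Let $q_0$ be the data distribution on $\mathbb R^d$. The VESDE has marginals $q_\sigma=q_0*\mathcal N(0,\sigma^2\mathbf I)$ for $0\le\sigma\le\sigma_T$. A process with a scalar linear drift has the form $m_t\mathbf X_0+\sigma_tZ$. Dividing by $m_t$ reduces it to this case, with terminal noise $\sigma_T/m_T$.

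**Assumption 1.** *$q_0$ is supported on a compact set $\mathcal M\subset\{\|x\|\le R\}$, and $\mathbb E\sup_{x\in\mathcal M}|\langle g,x\rangle|\le R\sqrt k$ for $g\sim\mathcal N(0,\mathbf I)$.*

Here $R$ is a radius, whereas Anonymous (n.d.) uses the diameter. We call $k$ the effective dimension. The dimension of the span of $\mathcal M$ is always an admissible value. If $\mathcal M$ is covered by $(C_0/r)^m$ balls of radius $rR$ for all $r\le1$, with $C_0\ge2$, Dudley's bound allows $k=O(m\log C_0)$.

**Assumption 2.** *The measurable score estimate $\mathbf s$ satisfies $\mathbb E_{q_\sigma}\|\mathbf s(\sigma,\cdot)-\nabla\log q_\sigma\|^2\le\varepsilon^2/\sigma_T^2$ for all $0<\sigma\le\sigma_T$.*

We call the error *uniform* if $\|\mathbf s(\sigma,y)-\nabla\log q_\sigma(y)\|\le\varepsilon/\sigma_T$ for all $y$ and all $0<\sigma\le\sigma_T$.

A *sampler* is a randomized algorithm that knows $d,R,k,\sigma_T,\varepsilon$ and queries $\mathbf s(\sigma,y)$ at adaptively chosen points with $\sigma\le\sigma_T$. Running time counts queries, real arithmetic operations, elementary functions and Gaussian draws. A sampler with output law $\hat q$ *fails* if

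$$W_1(\hat q,q_0)\ge R/3\qquad\text{and}\qquad \mathrm{TV}(\hat q,q_\sigma)\ge1/3\ \text{ for all }\sigma\in[0,\sigma_T].$$

### 3.2 The Reverse Process

Outside the theorem statements we rescale so that $\sigma_T=1$ and $R=\rho$. We use the precision $t=\sigma^{-2}$ as time. Define

$$\mathcal Z(\theta,t)=\int e^{\langle\theta,x\rangle-t\|x\|^2/2}q_0(\mathrm dx),\qquad D=\nabla_\theta\log\mathcal Z .$$

Differentiation gives

$$\partial_t\log\mathcal Z=-\tfrac12\big(\|D\|^2+\operatorname{div}D\big).\tag{1}$$

Let $\theta_t=tX+\mathbf B_t$, where $X\sim q_0$ and $\mathbf B$ is an independent Brownian motion. Then $\theta_t/t\sim q_{t^{-1/2}}$, and the denoiser $D(\theta_t,t)=\mathbb E[X\mid\theta_t]$ is a martingale. The reverse SDE takes the standard form

$$\mathrm d\theta_t=D(\theta_t,t)\,\mathrm dt+\mathrm d\mathbf W_t,\qquad\theta_0=0,\tag{2}$$

where $\mathbf W$ is a Brownian motion. Its initial condition is exact, but the model supplies its drift only for $t\ge1$. For such $t$, let $\widehat D(\theta,t)$ be the projection of $\theta/t+\mathbf s(t^{-1/2},\theta/t)/t$ onto the ball of radius $\rho$. Tweedie's formula and Assumption 2 give

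$$\mathbb E\|\widehat D(\theta_t,t)-D(\theta_t,t)\|^2\le\varepsilon^2/t^2,\qquad t\ge1.\tag{3}$$

**Notations.** We write $\gamma=\mathcal N(0,\mathbf I)$, and $\|\nu\|$ for the total mass of $|\nu|$. Constants $C$ are absolute. Constants with a subscript depend only on that subscript. Both may change between lines.

## 4 THE THRESHOLD FOR SAMPLING AT ANY COST

The following lemma shows how accurately the score at one level determines the distribution at that level.

**Lemma 1.** *Let $q,q'$ be the densities of $\mu*\gamma$ and $\mu'*\gamma$, where $\mu,\mu'$ are supported in the ball of radius $\rho$. Put $I=\int\|\nabla\log(q/q')\|^2\min(q,q')$. For every $K>0$,*

$$\mathrm{TV}(q,q')^2\le2e^{-K^2/2}+\rho\,e^{\rho^2/4+K\rho/2}\sqrt I .$$

**Theorem 1.** *Let $\varepsilon=e^{-a\rho^2}$ and $\rho\ge C_a$.*

*(1) If $0<a<1/4$, every sampler fails on some instance of Assumptions 1 and 2 with $k=1$, however many queries it makes.*

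*(2) If $a>1/4$, there is a sampler with at most $d\,e^{C\rho^2}$ queries such that $\mathrm{TV}(\hat q,q_{\sigma_T})\le e^{-\rho^2/C_a}$ on every instance, for every $k$.*

Part (2) bounds queries and not running time. Its output can be passed to the ordinary reverse SDE to reach lower noise levels (Lemma 4).

## 5 THE POLYNOMIAL COMPLEXITY BY EXTRAPOLATING THE NOISE LEVEL

### 5.1 The Convergence Guarantee

**Theorem 2.** *For every $a>\pi/4$ there is a constant $C_a$ with the following property. Let $\alpha\in(0,1)$ and $\sigma_0\in(0,\sigma_T]$. Suppose Assumptions 1 and 2 hold with*

$$\varepsilon\le\exp\Big(-a\rho^2-C_a\min\{k,\rho^2\}-C_a\log\frac{ed}{\alpha}\Big).\tag{4}$$

*Then an explicit sampler achieves $\mathrm{TV}(\hat q,q_{\sigma_0})\le\alpha$ in time*

$$C_a\Big(\frac{d\,(R+\sigma_T)}{\alpha\,\sigma_0}\Big)^{C}.$$

*If the error is uniform, the term $\min\{k,\rho^2\}$ can be removed from (4).*

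Taking $a=1$ gives a statement with no condition on $k$.

**Corollary 1.** *For every distribution supported in the ball of radius $R$ and every $\sigma_T>0$, the accuracy $\varepsilon\le e^{-C\rho^2}(\alpha/ed)^C$ suffices for polynomial-time sampling. In particular, exact scores at the levels $\sigma\le\sigma_T$ always suffice.*

By Theorem 1(1), the order $\rho^2$ of the exponent cannot be improved by any sampler.

### 5.2 The Discussion on the Extrapolation

The sampler simulates (2) from $t=0$. For $t<1$, it recovers the missing drift from queries at times $t+\tau_j$ with $\tau_j\ge1$, by the following rule.

**Lemma 2.** *Fix $\delta\in(0,1/3]$ and put $\Lambda^2=3(1+e^{6/\delta})$. Let $U\ge\pi$ and $V=(1+3\delta)U$. Let $J$ be the least positive integer with $\cosh(J\pi/V)\ge\Lambda^2/3$. For $1\le j\le J$, define*

$$\tau_j=\cosh\frac{(j-\frac12)\pi}{V},\qquad c_j=(-1)^{j-1}\,\frac{\cosh(\pi V/2)\sqrt{\tau_j^2-1}}{V\,\tau_j\,(1+\tau_j)^{\delta U}} .$$

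*Then $1\le\tau_j\le\Lambda^2$ and $\sum_j|c_j|\le C_\delta e^{\pi V/2}$. For all $u\in[0,U]$ and $b\in\mathbb R$,*

$$\Big|1-\sum_jc_j\cosh(b\sqrt{\tau_j})\,e^{-u\tau_j}\Big|\le C_\delta\exp\big(-\delta U/\Lambda^2+\Lambda|b|\big).$$

With $u=\|x\|^2/2$ and $b=\langle g,x\rangle$, the lemma expresses $\mathcal Z(\theta,t)$ and its gradient through their values at $(\theta\pm\sqrt{\tau_j}\,g,\ t+\tau_j)$. We take $g$ Gaussian, which lets us use the $L^2$ bound (3) without losing a factor exponential in $d$. The score does not give $\mathcal Z$ directly, so we compute ratios of its values by integrating (1).

Here is the heuristic reason for the constant. The substitution $\tau=\cosh s$ puts the available levels on the real axis and the target at $s=i\pi/2$. Near the target, $e^{-u\cosh s}$ oscillates with frequency $u\le\rho^2/2$. Continuing this frequency over a distance $\pi/2$ amplifies errors by $e^{\pi\rho^2/4}$.

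## 6 THE MATCHING LOWER BOUND

**Theorem 3.** *For every $a\in(0,\pi/4)$ there is a constant $C_a$ with the following property. Let $k$ be an integer with $C_a\le k\le\min\{d,\rho^2/C_a\}$. Every sampler with at most $e^{k/C_a}$ queries fails on some instance of Assumption 1 whose score error is uniform and satisfies $\varepsilon\le e^{-a\rho^2}$.*

A mode at distance $r$ from a query leaves a trace of size $e^{-r^2/2}$. Placing a mode in a random direction therefore hides it only for $a<1/2$. To reach $\pi/4$, we cancel this trace on a half-line, at all available noise levels at once.

**Lemma 3.** *Let $a\in(0,\pi/4)$. There is $c_a>0$ such that, for every $r>0$, some signed measure $\nu'$ on $[0,r]$ with $\|\nu'\|\le e^{-c_ar^2}$ has the following property. With $\nu=\delta_r+\nu'$,*

$$\Big|\int z^i\,e^{-tz^2/2-tbz}\,\nu(\mathrm dz)\Big|\le e^{-ar^2}\qquad\text{for all }t\ge1,\ b\ge1,\ i\in\{0,1\}.$$

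The negative part of $\nu$ is small enough to be absorbed by a uniform background, so the hard instance is a probability measure. Together, the three theorems give the phase diagram.

**Corollary 2.** *Fix $a>0$ and $\alpha\in(0,1/3)$. Let $\rho\to\infty$ with $\varepsilon=e^{-a\rho^2}$, $k\le d\le\rho^{O(1)}$ and $\log\rho\ll k\ll\rho^2$. The worst-case cost of sampling $q_{\sigma_T}$ within total variation $\alpha$ is as follows.*

| Score accuracy | Cost |
|---|---|
| $a<1/4$ | no number of queries suffices |
| $1/4<a<\pi/4$ | between $e^{\Omega(k)}$ and $e^{O(\rho^2)}$ queries, hence superpolynomial |
| $a>\pi/4$ | time $\rho^{O(1)}$ |

*If instead $k$ is unrestricted and $\rho^2\le d\le\rho^{O(1)}$, the query complexity in the middle range is $e^{\Theta(\rho^2)}$.*

For the last row, apply Theorem 2 with a constant between $\pi/4$ and $a$. For the last sentence, apply Theorem 3 with $k=\lfloor\rho^2/C_a\rfloor$.

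## 7 CONCLUSION

The terminal noise that a VE-based model needs is set by the accuracy of its score. Under the manifold hypothesis, efficient sampling needs $\sqrt\pi$ times the noise level that makes sampling possible. With exact scores the variance does not need to explode at all.

**Future Work.** For $L^2$ errors and $k\gtrsim\rho^2$, we locate the polynomial threshold only between $\pi/4$ and an absolute constant. The exact cost in the middle range is also open. Our constants grow quickly as $a\downarrow\pi/4$, and we do not claim that the sampler is practical.

## REFERENCES

Anonymous. The convergence of variance exploding diffusion models under the manifold hypothesis. Manuscript, n.d.

J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.

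J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

M. Brešar and A. Mijatović. Non-asymptotic bounds for forward processes in denoising diffusions: Ornstein–Uhlenbeck is hard to beat. arXiv:2408.13799, 2024.

H.-B. Chen, S. Chewi, and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

R. Ge, H. Lee, and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.

T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

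F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

H. Lee, J. Lu, and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.

A. Montanari. Sampling, diffusions, and stochastic localization. Preprint, 2023.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint, 2019.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

*Score accuracy and the query complexity of diffusion sampling.* arXiv:2612.27482, 2026.

*Settling the query complexity of diffusion model sampling.* arXiv:2612.31494, 2026.

Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

Y. Song and S. Ermon. Improved techniques for training score-based generative models. *NeurIPS*, 2020.

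F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 2020.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# APPENDIX

## A THE PROOF OF THE THRESHOLD $1/4$

**Proof of Lemma 1.** Let $f=(q-q')/(q+q')\in[-1,1]$. Then

$$\nabla f=\frac{2qq'}{(q+q')^2}\nabla\log\frac q{q'},\qquad\text{so}\qquad\int\|\nabla f\|^2\max(q,q')\le I .$$

Take independent $X\sim\mu$ and $W\sim\gamma$. The event $E=\{\langle X,W\rangle\ge-K\rho\}$ has probability at least $1-e^{-K^2/2}$. Let $\phi$ be the density of $\gamma$. On $E$, for $c\in[0,1]$ and $y=cX+W$,

$$\frac{\phi(y-cX)}{\phi(y-X)}=\exp\Big(\tfrac12(1-c)^2\|X\|^2-(1-c)\langle X,W\rangle\Big)\le e^{\rho^2/2+K\rho}.$$

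Hence $\mathbb E[\mathbf 1_E\|\nabla f(cX+W)\|^2]\le e^{\rho^2/2+K\rho}I$. Integrating along the segment from $W$ to $X+W$ gives

$$|\mathbb E_qf-\mathbb E_\gamma f|\le2e^{-K^2/2}+\rho\,e^{\rho^2/4+K\rho/2}\sqrt I .$$

The same bound holds for $q'$. By Cauchy–Schwarz, $\mathbb E_qf-\mathbb E_{q'}f=\int(q-q')^2/(q+q')\ge2\,\mathrm{TV}(q,q')^2$. ∎

**Proof of Theorem 1(1).** Only the first coordinate matters. Let $\mu_\pm=\frac78\delta_{\pm\rho}+\frac18\delta_{\mp\rho}$. For both, answer queries with the score of the equally weighted mixture.

At precision $t$, the true denoisers are $\rho\tanh(t\rho y\pm\frac12\log7)$. They differ from $\rho\tanh(t\rho y)$ by at most $C\rho e^{-2t\rho|y|}$. Both noisy densities are at most $\sqrt t\,e^{-t\rho^2/2+t\rho|y|}$. For $t\ge1$ and large $\rho$, the mean squared score error is therefore at most

$$C\rho\,t^{3/2}e^{-t\rho^2/2}\le C\rho\,e^{-\rho^2/2}\le\varepsilon^2 .$$

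The output law is the same in both instances. By symmetry, assume it gives mass at most $1/2$ to $\{y>0\}$. Then its $W_1$ distance from $\mu_+$ is at least $3\rho/8$. For large $\rho$, each noisy version of $\mu_+$ with $\sigma\le1$ gives this half-line mass at least $5/6$. So the sampler fails. ∎

**Proof of Theorem 1(2).** We may assume $a\le1$. Put $\xi=e^{-2a\rho^2}$ and $e_x(y)=e^{\langle x,y\rangle-\|x\|^2/2}$. For a probability measure $\nu$ on the ball, set

$$Z_\nu=\int e_x\,\nu(\mathrm dx),\qquad N_\nu=\int x\,e_x\,\nu(\mathrm dx),\qquad L(\nu)=\int Z_\nu\,\big\|N_\nu/Z_\nu-\widehat D(\cdot,1)\big\|^2\mathrm d\gamma .$$

By (3), $L(q_0)\le\xi$. Let $\mathcal F$ be the family of empirical measures of $\lceil e^{10\rho^2}\rceil$ points from a minimal $e^{-5\rho^2}$-net of the ball. Then $\log|\mathcal F|\le d\,e^{C\rho^2}$.

We have $\|e_x\|_{L^2(\gamma)}^2\le e^{\rho^2}$ and $\|e_x-e_{x'}\|_{L^1(\gamma)}\le\|x-x'\|$. Sampling from $q_0$ and rounding to the net thus yields some $\nu\in\mathcal F$ for which $Z_\nu-Z_{q_0}$ and $N_\nu-N_{q_0}$ have $L^1(\gamma)$ norm at most $e^{-4\rho^2}$. On the convex cone $\|N\|\le\rho Z$, the function $\|N-Z\widehat D\|^2/Z$ is $4\rho$-Lipschitz in $N$ and $\rho^2$-Lipschitz in $Z$. So $L(\nu)\le2\xi$.

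Replace the leading factor $Z_\nu$ in $L$ by $\min(Z_\nu,e^{4\rho^2})$. This lowers $L$ by at most $4\rho^2e^{-3\rho^2}\le\xi$, and it bounds the integrand by $4\rho^2e^{4\rho^2}$. Query $\widehat D(\cdot,1)$ at $d\,e^{C\rho^2}$ independent points drawn from $\gamma$. By Hoeffding's inequality, with probability at least $1-\xi$, the empirical means estimate all truncated losses on $\mathcal F$ within $\xi$. The empirical minimizer $\hat\nu$ then has $L(\hat\nu)\le5\xi$.

Output a sample from $\hat\nu*\gamma$. For the pair $q_0,\hat\nu$ we have $I\le2L(q_0)+2L(\hat\nu)\le12\xi$. Lemma 1 with $K=(a-\frac14)\rho$ finishes the proof. ∎

## B THE PROOF OF THE POLYNOMIAL COMPLEXITY

**Proof of Lemma 2.** Put $X=J\pi/V$ and $\eta=\Lambda^{-2}$. Since $\pi/V\le1$, we have $\Lambda^2/3\le\cosh X\le\Lambda^2$. This gives the bounds on $\tau_j$ and on $\sum|c_j|$.

The function $F(\tau)=\cosh(b\sqrt\tau)e^{-u\tau}$ is entire, and $F(0)=1$. Integrate

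$$f(s)=\frac{\cosh(\pi V/2)}{\cos(Vs)}\cdot\frac{F(\cosh s)\,\tanh s}{(1+\cosh s)^{\delta U}}$$

around the rectangle $\{s=x+iy:\ |x|\le X,\ |y|\le\pi/2+\eta\}$. The power is analytic there, because $|1+\cosh s|=\cosh x+\cos y>0$.

The poles at $\pm i\pi/2$ each have residue $1$. The poles at $\pm(j-\frac12)\pi/V$ each have residue $-c_jF(\tau_j)$. Hence

$$1-\sum_jc_jF(\tau_j)=\frac1{4\pi i}\oint f(s)\,\mathrm ds .$$

The contour has length at most $C_\delta$. On it, $|\tanh s|\le C_\delta$, $|\cosh s|\le\Lambda^2$ and $-\operatorname{Re}\cosh s\le\eta\cosh x$. So $|F(\cosh s)|\le e^{\Lambda|b|+U\eta\cosh x}$.

On the vertical sides, $|\cos Vs|\ge1$ and $|1+\cosh s|\ge e^{6/\delta}$. Since $V\le2U$,

$$|f|\le C_\delta e^{\Lambda|b|}e^{\pi U+U-6U}\le C_\delta e^{\Lambda|b|-U}.$$

On the horizontal sides, $|\cos Vs|\ge\sinh(V(\pi/2+\eta))$. Therefore $|f|\le C_\delta e^{\Lambda|b|+H(\cosh x)}$, where

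$$H(w)=-V\eta+U\eta w-\delta U\log(w-\eta).$$

The function $H$ is convex, $H(1)\le-\delta\eta U$, and $H(\Lambda^2)\le-5U$. So $H\le-\delta\eta U$ on $[1,\Lambda^2]$. ∎

**Proposition 1.** *Under the hypotheses of Theorem 2, for each $t\in[0,1)$ there is a randomized procedure $\widetilde D(\cdot,t)$ with $\|\widetilde D\|\le\rho$ and*

$$\mathbb E\|\widetilde D(\theta_t,t)-D(\theta_t,t)\|^2\le\alpha^2/2 .$$

*It runs in time $C_a(d(1+\rho)/\alpha)^C$.*

**Proof.** We first treat $L^2$ errors.

*Step 1: parameters.* Choose $\delta\in(0,1/3]$ with $\frac\pi2(1+3\delta)+\delta\le2a$. For a large constant $A=A(\delta)$, set

$$U=\frac{\rho^2}2+A\Big(\min\{k,\rho^2\}+\log\frac{ed}\alpha\Big),\qquad\Theta=\frac{\pi V}2+\delta U,\qquad\zeta=\frac{\alpha^2}{100\,U},$$

with $V,\Lambda,\tau_j,c_j$ as in Lemma 2. Then $1.5U\le\Theta\le2aU$. If $C_a\ge2aA$, condition (4) gives $\varepsilon\le e^{-\Theta}$.

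Call a quantity *moderate* if it is at most $C_\delta(dU/\alpha)^C$. Write $o(U)$ for a term whose ratio to $U$ tends to zero as $A\to\infty$, uniformly in all parameters except $\delta$. Moderate quantities are at most $e^{o(U)}$.

Given the input $\theta$, let $\mu(\mathrm dx)\propto e^{\langle\theta,x\rangle-t\|x\|^2/2}q_0(\mathrm dx)$ be the posterior. Its mean is $D(\theta,t)$. Draw a $d\times2$ standard Gaussian matrix $G$. For $\lambda\in\mathbb R^2$, define

$$P(\lambda)=(\theta+G\lambda,\ t+\|\lambda\|^2),\qquad Z(\lambda)=\frac{\mathcal Z(P(\lambda))}{\mathcal Z(\theta,t)}=\int e^{\langle G\lambda,x\rangle-\|\lambda\|^2\|x\|^2/2}\mu(\mathrm dx).$$

Also put $\bar Z(\tau)=\int e^{-\tau\|x\|^2/2}\mu(\mathrm dx)$. This function is non-increasing and at most $1$.

*Step 2: the procedure.* Let $\lambda_0=(1,0)$ and $\lambda_j^\pm=(\pm\sqrt{\tau_j},0)$. Join $\lambda_0$ to $\lambda_j^+$ by a segment. Join it to $\lambda_j^-$ by a unit half-circle followed by a segment. Both paths stay in $1\le\|\lambda\|^2\le\tau_j$. By (1), along a unit-speed parametrization,

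$$\frac{\mathrm d}{\mathrm dz}\log Z(\lambda(z))=\langle G\lambda',D\rangle-\langle\lambda,\lambda'\rangle\big(\|D\|^2+\operatorname{div}D\big),\tag{5}$$

where $D$ and its divergence are evaluated at $P(\lambda(z))$.

Put $p=\lceil2\Theta\rceil$ and $\Gamma=\sqrt{2d/\zeta}$. Cut the paths at the corner and at the points $\lambda_j^\pm$. Cut them further into a moderate number of pieces, each of length at most $1/(C_\delta(1+\rho)^2\Gamma)$.

On each piece, estimate the right side of (5) at $p$ Chebyshev nodes and integrate the interpolating polynomial. In these estimates, use $\widehat D$ in place of $D$. Estimate each $\partial_iD_i$ by differentiating the interpolant of $\widehat D_i$ at $p$ shifts $he_i$, where $h$ runs over the Chebyshev nodes of $|h|\le1/(4(1+\rho))$. Summing over the pieces gives estimates

$$\hat\ell_j^\pm\quad\text{of}\quad\ell_j^\pm=\log\big(Z(\lambda_j^\pm)/Z(\lambda_0)\big).$$

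For each sign, set $w_j^\pm=\exp\hat\ell_j^\pm$ if $\hat\ell_i^\pm\ge-\Theta$ for all $i\le j$. Otherwise set $w_j^\pm=0$. Output the projection onto the ball of radius $\rho$ of

$$\frac{\sum_{j,\pm}c_j\,w_j^\pm\,\widehat D(P(\lambda_j^\pm))}{\sum_{j,\pm}c_j\,w_j^\pm},\tag{6}$$

or $0$ if the denominator vanishes.

Every query has the form $(\theta+G\lambda+he_i,\ t+\|\lambda\|^2)$ with $\|\lambda\|\ge1$. The triples $(\lambda,h,i)$ come from a deterministic list of moderate length $Q$. The running time is moderate, which gives the stated time bound.

*Step 3: a good event.* Let $\theta=\theta_t$. We claim that each of the following holds with probability at least $1-\zeta$.

(a) $\|G\|\le\Gamma$.

(b) At every query, $\|\widehat D-D\|\le4Q\varepsilon/\big(\zeta\sqrt{Z(\lambda)}\big)$.

(c) $S:=\int e^{\Lambda\|G^\top x\|}\mu(\mathrm dx)\le e^{o(U)}$, and $Z(\lambda)=\bar Z(\|\lambda\|^2)e^{o(U)}$ for all $\|\lambda\|\le\Lambda$.

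Claim (a) is Markov's inequality.

For (b), condition on $\theta_t=\theta$. The increment $\theta_{t+\tau}-\theta$ has density $v\mapsto\mathcal Z(\theta+v,t+\tau)/\mathcal Z(\theta,t)$ with respect to $\mathcal N(0,\tau\mathbf I)$. Since $G\lambda\sim\mathcal N(0,\|\lambda\|^2\mathbf I)$, the bound (3) gives $\mathbb E[Z(\lambda)\|\widehat D-D\|^2]\le\varepsilon^2$ at each unshifted query.

The law of $G\lambda+he_i$ has a density of $L^2$ norm at most $2$ with respect to the law of $G\lambda$. The shift also changes $\mathcal Z$ by a factor of at most $e^{1/4}$. By Cauchy–Schwarz, $\mathbb E[\sqrt{Z(\lambda)}\,\|\widehat D-D\|]\le4\varepsilon$ at every query. Markov's inequality and a union bound give (b).

For (c), first let $k\le\rho^2$. Gaussian concentration, applied to both columns of $G$, gives with probability at least $1-\zeta$

$$\sup_{x\in\mathcal M}\|G^\top x\|\le2\rho\big(\sqrt k+\sqrt{2\log(2/\zeta)}\big)=o(U).$$

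This implies (c). If $k>\rho^2$, then $\rho^2\le U/A=o(U)$. We have $\mathbb ES\le4e^{\Lambda^2\rho^2}$, so $S\le e^{o(U)}$ with probability at least $1-\zeta$. By Jensen's inequality, both $Z(\lambda)$ and $\bar Z(\|\lambda\|^2)$ lie in $[e^{-\Lambda^2\rho^2/2}/S,\ S]$. This again gives (c).

Assume (a), (b) and (c) in Steps 4 and 5.

*Step 4: the weights.* Consider the function $h\mapsto D_i$ along a shift $he_i$. By Lemma 6, it extends analytically to $|h|\le1/(2(1+\rho))$ and is bounded there by $5\rho$.

The left side of (5) equals $\int(\partial_z\chi_z)e^{\chi_z}\mathrm d\mu\big/\int e^{\chi_z}\mathrm d\mu$, where

$$\chi_z(x)=x^\top G\lambda(z)-\lambda(z)^\top\lambda(z)\,\|x\|^2/2 .$$

By (a), $|\partial_z\chi_z|\le C_\delta(1+\rho)^2\Gamma$ for complex $z$ within distance $1$ of a piece. Take the pieces short enough that $\chi_z$ differs from its midpoint value by at most $1/2$ on the disc whose radius is the length of the piece. Lemma 6 then gives a moderate bound for (5) on that disc.

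Now apply Lemma 5, first to the derivatives and then to the integrals. We have $2^{-p}\le e^{-\Theta}$. Using (b), (c) and the monotonicity of $\bar Z$, we obtain

$$|\hat\ell_j^\pm-\ell_j^\pm|\le e^{-\Theta+o(U)}\big/\sqrt{\bar Z(\tau_j)}.\tag{7}$$

Call $j$ *heavy* if $\bar Z(\tau_j)\ge e^{-\Theta-1.2U}$. For heavy $j$ and large $A$, the right side of (7) is at most $1$, because $\Theta\ge1.5U$.

We have $\bar Z(1)\ge e^{-U}$. Consecutive points of $1,\tau_1,\tau_2,\dots$ are within $\pi\Lambda^2/V$ of each other, so the corresponding values of $\bar Z$ differ by a factor of at most $C_\delta$. Thus the heavy indices form a non-empty initial segment.

If some index is not heavy, the last heavy index has $\ell_j^\pm\le-\Theta-0.2U+o(U)$, and hence $\hat\ell_j^\pm<-\Theta$. So, for each sign, every retained index is heavy, and so is the first discarded index.

For a retained index, (7) and (c) give

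$$|Z(\lambda_0)w_j^\pm-Z(\lambda_j^\pm)|\le e^{-\Theta+o(U)}.\tag{8}$$

At the first discarded index, $Z(\lambda_j^\pm)\le Z(\lambda_0)e^{-\Theta+1}\le e^{-\Theta+o(U)}$. By (c) and monotonicity, the same bound holds at all later indices. So (8) holds for every $j$. Combining it with (b) and (c),

$$\big\|Z(\lambda_0)w_j^\pm\widehat D(P(\lambda_j^\pm))-Z(\lambda_j^\pm)D(P(\lambda_j^\pm))\big\|\le e^{-\Theta+o(U)}.\tag{9}$$

*Step 5: extrapolation.* Let $g$ be the first column of $G$. Apply Lemma 2 with $u=\|x\|^2/2$ and $b=\langle g,x\rangle$. Integrating against $\mu(\mathrm dx)$ and against $x\,\mu(\mathrm dx)$ shows that

$$\tfrac12\sum_{j,\pm}c_jZ(\lambda_j^\pm)\qquad\text{and}\qquad\tfrac12\sum_{j,\pm}c_jZ(\lambda_j^\pm)D(P(\lambda_j^\pm))$$

are within $C_\delta(1+\rho)Se^{-\delta U/\Lambda^2}$ of $1$ and $D(\theta,t)$, respectively. The errors (8) and (9) add at most

$$\sum_j|c_j|\,e^{-\Theta+o(U)}\le e^{-\delta U+o(U)}.$$

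Multiply the numerator and denominator of (6) by $Z(\lambda_0)/2$. For large $A$, it follows that

$$\|\widetilde D-D(\theta,t)\|\le e^{-\delta U/(2\Lambda^2)}\le\alpha/2 .$$

Off the good event the error is at most $2\rho$. The mean squared error is therefore at most $\alpha^2/4+12\rho^2\zeta\le\alpha^2/2$.

*Uniform errors.* Remove $\min\{k,\rho^2\}$ from $U$ and take $G=0$. Then $S=1$ and $Z(\lambda)=\bar Z(\|\lambda\|^2)\le1$. So (a), (b) and (c) hold surely, and Steps 4 and 5 are unchanged. ∎

**Proof of Theorem 2.** Run the Euler scheme for (2) from $\theta_0=0$ to $t_*=\sigma_0^{-2}$. Use the fewest equal steps of length $h\le\alpha^2/(1+\rho^2)$. At grid times below $1$ use $\widetilde D$, and at the others use $\widehat D$. Divide the final iterate by $t_*$.

The steps that begin before time $1$ have total length at most $2$, and $\sum_{t_i\ge1}h/t_i^2\le2$. Lemma 4, Proposition 1 and (3) give

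$$4\,\mathrm{TV}(\hat q,q_{\sigma_0})^2\le\alpha^2+\alpha^2+2\varepsilon^2\le4\alpha^2 .$$

There are $O((1+\rho^2)/(\alpha\sigma_0)^2)$ steps, which gives the time bound. ∎

## C THE PROOF OF THE LOWER BOUND

We use the extended maximum principle (Ransford, 1995, Section 3.6) in the following form. Let a subharmonic function be bounded above on a domain contained in a half-plane. If its upper limit is at most $0$ at all but finitely many boundary points, counting $\infty$, then it is at most $0$.

**Proof of Lemma 3.** Choose $\varphi\in(0,\pi/2)$ with $\cos\varphi=4a/\pi$. Put $U=r^2/2$ and $V=U\cos\varphi$, so that $\pi V/2=ar^2$. Put $c_a=\frac12(\sin\varphi-\varphi\cos\varphi)>0$.

Let $\mathcal A$ be the real vector space of bounded continuous functions on $\{\operatorname{Re}u\ge0\}$ that are analytic in the interior and real on $[0,\infty)$. We claim that every $F\in\mathcal A$ satisfies

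$$|e^{-U}F(U)|\le e^{-c_ar^2}\max\Big\{\sup_{0\le u\le V}|e^{-u}F(u)|,\ \ e^{-ar^2}\|F\|_\infty\Big\}.\tag{10}$$

Normalize the maximum to be $1$. The map $\psi(u)=\sqrt{u^2-V^2}$ sends $\Omega=\{\operatorname{Re}u>0\}\setminus(0,V]$ onto the right half-plane. The function

$$w(u)=\operatorname{Re}\big[u-\psi(u)+V\arctan(\psi(u)/V)\big]$$

is harmonic and bounded on $\Omega$.

On the slit, $\psi$ is imaginary with $|\psi|<V$, so $w(u)=u$. On the imaginary axis away from $0$, $\psi$ is imaginary with $|\psi|>V$, so $w=\pi V/2$. Thus $\log|F|\le w$ on the boundary, except possibly at $0$ and $\infty$. By the maximum principle, this holds throughout $\Omega$. Since

$$w(U)=U-U\sin\varphi+V\varphi=U-c_ar^2,$$

we obtain (10).

Embed $\mathcal A$ in $C[0,V]\times\mathcal A$, equipped with the maximum of the two supremum norms, by $F\mapsto(e^{-u}F,\ e^{-ar^2}F)$. By (10), the functional $F\mapsto e^{-U}F(U)$ has norm at most $e^{-c_ar^2}$ on the image. Extend it by the Hahn–Banach theorem, and represent its first component by a measure $-\tilde\nu$ on $[0,V]$. Then $\|\tilde\nu\|\le e^{-c_ar^2}$, and

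$$\Big|e^{-U}F(U)+\int e^{-u}F(u)\,\tilde\nu(\mathrm du)\Big|\le e^{-ar^2}\|F\|_\infty\qquad\text{for all }F\in\mathcal A .$$

Let $\nu'$ be the image of $\tilde\nu$ under $z=\sqrt{2u}$. Take $F(u)=z^ie^{-(t-1)u-tbz}$. On the closed half-plane, $\operatorname{Re}z\ge|z|/\sqrt2$. Hence $|F|\le|z|^ie^{-|z|/\sqrt2}\le1$, which proves the lemma. ∎

**Proof of Theorem 3.** We work in the first $k$ coordinates. The remaining coordinates of the data are zero, and those of the score are known.

Choose $a'\in(a,\pi/4)$ and $\delta\in(0,1/20)$ with $a'(1-5\delta)^2>a$. Let $\nu=\delta_r+\nu'$ be given by Lemma 3 for $a'$ and $r=(1-5\delta)\rho$. Taking $C_a$ large makes $\rho$ and $k$ as large, and $k/\rho^2$ as small, as we need below.

*Step 1: the instances.* Let $\mu_\circ$ be uniform on the ball of radius $\rho$ in $\mathbb R^k$. For a unit vector $v$, let $\omega$ be uniform on the ball of radius $\delta\rho$ centered at $4\delta\rho v$. Let $\Delta_v$ be the image of $\omega\otimes\nu$ under $(w,z)\mapsto w+zv$. It is supported in the ball of radius $\rho$.

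Every translate of $\omega$ inside that ball is at most $\delta^{-k}\mu_\circ$. So the negative part of $\Delta_v$ is at most $\|\nu'\|\delta^{-k}\mu_\circ\le\mu_\circ$. Hence

$$\mu_v=\frac{\mu_\circ+\Delta_v}{1+\nu(\mathbb R)}$$

is a probability measure satisfying Assumption 1. It gives mass at least $0.49$ to the ball $B_v$ of radius $\delta\rho$ centered at $(1-\delta)\rho v$.

*Step 2: the mode is hidden outside a cone.* Let $\mathcal C_v=\{y:\langle y,v\rangle>\delta\|y\|/8\}$. Fix $y\notin\mathcal C_v$ and $t\ge1$. Put $\kappa(x)=e^{-t\|y-x\|^2/2}$ and $M=\int\kappa\,\mathrm d\mu_\circ$. We claim that

$$\Big|\int\kappa\,\mathrm d\Delta_v\Big|\le\xi M,\qquad\Big\|\int x\kappa\,\mathrm d\Delta_v\Big\|\le2\rho\,\xi M,\qquad\xi=\delta^{-k}e^{-a'r^2-t\delta^2\rho^2}.\tag{11}$$

Suppose first that $\|y\|\le8\rho$. For $w$ in the support of $\omega$, we have $b=\langle w-y,v\rangle\ge2\delta\rho\ge1$, and

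$$\kappa(w+zv)=\kappa(w)\,e^{-tz^2/2-tbz}.$$

Lemma 3 bounds the two integrals in (11) by $e^{-a'r^2}\int\kappa\,\mathrm d\omega$ and by $\rho+1$ times this quantity. The bound on $b$ also gives $\kappa(w)\le e^{-t\delta^2\rho^2}\kappa(w-\delta\rho v)$. So $\int\kappa\,\mathrm d\omega\le e^{-t\delta^2\rho^2}\delta^{-k}M$, and (11) follows.

Suppose next that $\|y\|>8\rho$. Every $x$ in the support of $\Delta_v$ has $\langle y,x\rangle\le\rho\|y\|/8$. The ball of radius $\rho/4$ centered at $3\rho y/(4\|y\|)$ has $\mu_\circ$-mass $4^{-k}$. Its points $x'$ satisfy $\langle y,x'\rangle\ge\rho\|y\|/2$. Therefore $\kappa(x)\le e^{-2t\rho^2}\kappa(x')$, and

$$\int\kappa\,\mathrm d|\Delta_v|\le2\cdot4^ke^{-2t\rho^2}M\le\xi M .$$

This again gives (11).

Since $\xi\le1/2$, the bounds (11) show that the posterior means under $\mu_v$ and $\mu_\circ$ differ by at most $6\rho\xi$. Their scores at $y$, at noise level $t^{-1/2}$, thus differ by at most

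$$6\rho\,t\,e^{-t\delta^2\rho^2}\cdot\delta^{-k}e^{-a'r^2}\le e^{-a\rho^2}.$$

Define $\mathbf s_v$ to be the score for $\mu_v$ inside $\mathcal C_v$, and the score for $\mu_\circ$ outside it. As an estimate for $\mu_v$, it has uniform error at most $e^{-a\rho^2}$.

*Step 3: the sampler misses the cone.* For uniformly random $v$, a fixed point lies in $\mathcal C_v$ with probability at most $e^{-k\delta^2/128}$. Run a sampler with $N\le e^{k/C_a}$ queries against the score for $\mu_\circ$. Its queries and its output are independent of $v$. The probability that any of them lies in $\mathcal C_v$ is at most

$$(N+1)e^{-k\delta^2/128}\le0.01 .$$

When none does, the run against $\mathbf s_v$ is identical. So for some $v$, the output law against $\mathbf s_v$ satisfies $\hat q(\mathcal C_v)\le0.01$.

The ball $B_v$ is at distance more than $0.85\rho$ from the complement of $\mathcal C_v$. Hence $W_1(\hat q,\mu_v)\ge0.48\cdot0.85\rho\ge\rho/3$. For $\sigma\le1$, Markov's inequality shows that the noisy version of $\mu_v$ gives $\mathcal C_v$ mass at least $0.49(1-2k/\rho^2)\ge0.45$. So the sampler fails. ∎

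## D AUXILIARY LEMMAS

These three lemmas are standard. We include their proofs.

**Lemma 4.** *Let $t_i=t_0+ih$. Let $D_i$ be uniformly bounded measurable random vector fields, independent of $(\theta_t)$. Start from the law of $\theta_{t_0}$ and iterate $\hat\theta_{i+1}=\hat\theta_i+hD_i(\hat\theta_i)+\sqrt h\,g_i$, with fresh standard Gaussians $g_i$. Then*

$$4\,\mathrm{TV}(\hat\theta_n,\theta_{t_n})^2\le h\rho^2+h\sum_{i<n}\mathbb E\|D_i(\theta_{t_i})-D(\theta_{t_i},t_i)\|^2 .$$

**Proof.** Condition on the fields, and put $M_t=D(\theta_t,t)$. All drifts are bounded. By Girsanov's theorem and Pinsker's inequality, the left side is at most

$$\sum_i\int_{t_i}^{t_{i+1}}\mathbb E\|M_t-D_i(\theta_{t_i})\|^2\mathrm dt .$$

Since $M$ is a martingale, the integrand equals $\mathbb E\|M_t\|^2-\mathbb E\|M_{t_i}\|^2+\mathbb E\|M_{t_i}-D_i(\theta_{t_i})\|^2$. The first two terms telescope to a contribution of at most $h\rho^2$. Now average over the fields. ∎

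**Lemma 5.** *Let $f$ be analytic with $|f|\le M$ on $|z-z_0|\le2r$. Let $P$ have degree less than $p$, where $p\ge2$, and let it agree with $f$ within $e_0$ at the $p$ Chebyshev nodes of $[z_0-r,z_0+r]$. Put $E=e_0+2M2^{-p}$. Then $|P-f|\le3pE$ on this interval, and $|P'(z_0)-f'(z_0)|\le2p^2E/r$.*

**Proof.** The Taylor polynomial $f_p$ of degree $p-1$ is within $2M2^{-p}$ of $f$ on the interval, and $f_p'(z_0)=f'(z_0)$. Each Lagrange basis polynomial for the Chebyshev nodes is bounded by $2$. So $|P-f_p|\le2pE$. Bernstein's inequality bounds the derivative of $P-f_p$ at the midpoint by $p/r$ times this quantity. ∎

**Lemma 6.** *Let $\mu$ be a probability measure, and let $\chi$ be complex-valued with $|\chi|\le1/2$. Then $\int e^\chi\mathrm d\mu\ne0$, and every bounded $f$ satisfies $\big|\int fe^\chi\mathrm d\mu\big/\int e^\chi\mathrm d\mu\big|\le5\sup|f|$.*

**Proof.** The denominator has modulus at least $2-\sqrt e$. The numerator has modulus at most $\sqrt e\,\sup|f|$. ∎
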